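# A Quantum Gibbs Limit for Pipeline Parallelism With Elastic Averaging

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** EA-Pipe trains a network on an $N$-stage pipeline by coupling $N$ model replicas to a master model in round-robin order. Its existing analysis bounds the gradient at the average of all models, but does not say where the master settles. In this study, we answer this question for smooth, Lipschitz, possibly non-convex losses with weight decay, under additive gradient noise with isotropic covariance. We first show that any $N+1$ consecutive values of the master form a ring with exact nearest-neighbor coupling. We then let the learning rate $\eta$ decrease while the noise variance grows like $\eta^{-3/2}$, with $N$ at least of order $\eta^{-1/2}$. In this regime, the time-averaged law of the master approaches the position law of a quantum Gibbs state whose potential is the loss, with an error bound independent of $N$. Consequently, if the global minimizers are nondegenerate, the pipeline is deep and the effective Planck constant is small, the master concentrates on the global minimizers with the smallest $\operatorname{tr}(\nabla^2F)^{1/2}$. For Gaussian noise, synchronization at every step and a compactly supported data term, we also show that synchronous elastic averaging with nonnegative mixing weights collapses to the origin in the same deep regime.

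**INDEX TERMS** Elastic averaging, implicit bias, path integral, pipeline processing, stochastic gradient descent (SGD).

## I. INTRODUCTION

Large neural networks are often trained by pipeline parallelism, in which consecutive layers reside on different computing nodes and several mini-batches are processed at once. If the pipeline is never drained, gradients arrive after the weights have changed [4]. Jang, Yoo, and Yook [1] addressed this problem with EA-Pipe. Each active mini-batch has its own local model, and the local models are tied to a master model by elastic averaging [2]. The pipeline forces the master to meet them one at a time, in a fixed cyclic order.

Two statements in [1] motivate this paper. The first is the suggestion that fluctuations of the local models may keep the master out of local optima. The second is that EA-Pipe has an error bound of the same form as synchronous elastic averaging. That bound concerns the gradient norm at the average of all models. It neither describes the master nor distinguishes one stationary point from another. We therefore ask: *what distribution does the master sample, and which minima does it prefer?*

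For SGD with isotropic noise, the usual diffusion approximation gives the classical Gibbs law, proportional to $e^{-\beta F}$ [7]. We show that the round-robin order produces a different law. The contributions are as follows:

- We prove that EA-Pipe, whose communication graph is a star, is exactly a cyclic sweep over a ring formed by the master's own history.
- For smooth Lipschitz losses with weight decay and isotropic additive noise of variance proportional to $\eta^{-3/2}$, we identify the time-averaged law of the master as $\eta\to0$. It is the normalized diagonal of $e^{-\beta H}$, where $H=-\frac{h^2}{2}\Delta+F$ and $h,\beta$ are explicit. The error bound is uniform over all depths $N\gtrsim\eta^{-1/2}$.
- For small $h$ and deep pipelines, we deduce that the master selects among nondegenerate global minimizers by $\operatorname{tr}(\nabla^2F)^{1/2}$. The required number of steps per local model does not grow with $N$.
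- Under the additional assumptions of Theorem 3, we show that synchronous elastic averaging has a different limit at the same learning rate, noise level and depth.

Section II reviews related work. Section III states the results, and Section IV gives examples. Section V discusses limitations, and the Appendices contain the proofs of the theorems.

## II. RELATED WORK

### A. ELASTIC AVERAGING

Zhang, Choromanska, and LeCun [2] introduced elastic averaging and studied its round-robin stability on quadratics. Wang and Joshi [3] bounded the gradient norm of the synchronous method on non-convex objectives, and [1] adapted their argument to the round-robin mixing matrix. Continuous-time analyses of simultaneously coupled workers relate elastic averaging to descent on a smoothed loss [5], [6]. These works do not determine the law of a round-robin master on a non-convex loss.

### B. PATH-INTEGRAL METHODS

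The representation of a quantum Gibbs state by a ring of classical copies is standard [8]. Several learning algorithms build such a coupling deliberately, in order to imitate quantum annealing [9], [10]. Closest to our conclusion, Shen *et al.* [11] study a path-integral version of SGD whose stationary marginal tends to the quantum ground-state density after a continuum limit and a long-path limit. Ye and Zhou [12] prove ergodicity of preconditioned ring dynamics uniformly in the number of copies, at a rate that decays exponentially in $\beta$.

## III. PROPOSED ANALYSIS

We first describe the schedule, then derive its ring form, state the convergence results, and compare them with earlier work.

### A. PIPELINE SCHEDULING OF EA-PIPE

We use the round-robin form of EA-Pipe [1, Algorithms 2 and 3], with $N\ge2$ local models, elastic force $\alpha\in(0,1)$ and synchronization period $\tau$. Number the exchanges by $t=0,1,\dots$. Let $z_t\in\mathbb R^d$ be the master and $x_t\in\mathbb R^d$ the local model that it meets, both taken just before exchange $t$. The same local model returns at exchange $t+N$, so

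$$
z_{t+1}=z_t+\alpha(x_t-z_t),\qquad x_{t+N}=x_t-\alpha(x_t-z_t)-\eta\sum_{r=0}^{\tau-1}g_{t,r}. \tag{1}
$$

Here $g_{t,r}=\nabla F(x_{t,r})+\sigma\xi_{t,r}$. The evaluation points are $x_{t,0}=x_t$ and $x_{t,r}=x_t-\alpha(x_t-z_t)-\eta\sum_{r'<r}g_{t,r'}$ for $r\ge1$.

Put $M=N+1$, $\gamma=\tau\eta$, $D=(1-\alpha)/\alpha$, $\delta=\sqrt{\gamma/D}$ and $T=\eta\sigma^2/2$. Define the *effective Planck constant*, the *ring length* and the *inverse temperature* by

$$
h=T\delta=\frac{\sigma^2\eta^{3/2}}{2}\sqrt{\frac{\tau\alpha}{1-\alpha}},\qquad \ell=M\delta,\qquad \beta=\frac{\ell}{h}=\frac{2(N+1)}{\eta\sigma^2}. \tag{2}
$$

### B. RING FORM OF THE ALGORITHM

A *sweep* consists of $M$ exchanges, one more than the number of local models. Record the master during sweep $k$ as

$$
u^k=(z_{kM},\dots,z_{kM+N}).
$$

We call the components *beads* and index them by $j\in\{0,\dots,M-1\}$, cyclically. Matrices of size $M\times M$ act on the bead index. We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean norms on $\mathbb R^d$ and $(\mathbb R^d)^M$.

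Let $U$ be the strictly upper triangular part of the adjacency matrix of the $M$-cycle, and set

$$
S=\delta^{-2}(2I-U-U^\top),\qquad B=I+\tfrac D2(U-U^\top).
$$

*Lemma 1:* Let $g^k_j=\sum_r g_{kM+j,r}$. For any gradients, (1) implies

$$
z_{t+M}=z_t+(1-\alpha)(z_{t+M-1}-2z_t+z_{t+1})-\alpha\eta\sum_r g_{t,r}, \tag{3}
$$

$$
B(u^{k+1}-u^k)=-\gamma S\,\frac{u^k+u^{k+1}}2-\eta g^k. \tag{4}
$$

*Proof:* By (1), $z_{t+M}=(1-\alpha)z_{t+N}+\alpha x_{t+N}$ and
$$
\alpha x_{t+N}=\alpha z_t+(1-\alpha)(z_{t+1}-z_t)-\alpha\eta\sum_rg_{t,r}.
$$
This gives (3). For $t=kM+j$, the vectors $z_{t+M-1}$ and $z_{t+1}$ are the two cyclic neighbors of bead $j$. A neighbor with smaller index belongs to $u^{k+1}$, and one with larger index belongs to $u^k$. This also holds for $j=0$ and $j=M-1$. Hence
$$
u^{k+1}-u^k=(1-\alpha)(U^\top u^{k+1}+Uu^k-2u^k)-\alpha\eta g^k.
$$
Expressing $u^k$ and $u^{k+1}$ through their midpoint and difference, and dividing by $\alpha$, gives (4). □

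Define the ring energy and its Gibbs measure by

$$
\mathcal E(u)=\tfrac12\langle u,Su\rangle+\Phi(u),\qquad \Phi(u)=\sum_jF(u_j),\qquad \mu\propto e^{-\mathcal E/T}.
$$

Equation (3) is noisy cyclic coordinate descent on $\mathcal E$ with step $\alpha\gamma$, except that $\nabla F$ is evaluated at $x_{t,r}$ instead of $z_t$. In (4), the sequential order of the linear updates appears only through the antisymmetric part of $B$. We will see that this part leaves the equilibrium unchanged.

### C. CONVERGENCE ANALYSIS

*Assumption 1 (Loss):* $F(x)=\frac m2|x|^2+V(x)$, where $m>0$, $V\in C^2$, $|\nabla V|\le G$ and $\|\nabla^2V\|_{\rm op}\le L$. There is no smallness condition on $G$ or $L$.

*Assumption 2 (Noise):* The $\xi_{t,r}$ are independent, with a fixed common law of mean zero and covariance $I$.

*Assumption 3 (Initialization):* All initial models are deterministic and have norm at most $R_0$.

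Let $H=-\frac{h^2}2\Delta+F$. In terms of the kernel of its semigroup, define the probability densities

$$
\rho(x)=\frac{e^{-\beta H}(x,x)}{\operatorname{tr}e^{-\beta H}},\qquad \pi(u)\propto\prod_{j=0}^{M-1}e^{-\beta H/M}(u_j,u_{j+1}).
$$

Thus $\rho$ is the position law of the quantum Gibbs state, and $\pi$ is its imaginary-time path sampled at $M$ points. Every bead of $\pi$ has law $\rho$.

Let $\mathcal W_2$ be the Wasserstein distance between laws, and set

$$
\omega_n=\mathcal W_2^2\Big(n^{-1/2}\sum_{i=1}^n\xi_i,\ \mathcal N(0,I)\Big),\qquad \operatorname{err}(\eta)=\min_{1\le n\le\lceil1/\eta\rceil}\big(n^2\sqrt\eta+\omega_{n\tau}\big).
$$

The central limit theorem gives $\omega_n\to0$, so $\operatorname{err}(\eta)\to0$ as $\eta\to0$. For Gaussian noise, $\operatorname{err}(\eta)=\sqrt\eta$.

*Theorem 1:* Let Assumptions 1–3 hold, and fix $\alpha$, $\tau$, $h>0$ and $\ell_0>0$. Suppose that $\eta\le(1-\alpha)/(2m)$, that $\sigma$ is determined by (2), and that $\ell\ge\ell_0$. For an integer $K\ge1/\eta$, draw $k^*\in\{0,\dots,K-1\}$ and $t^*\in\{0,\dots,KM-1\}$ uniformly and independently of the run. Then

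$$
\mathcal W_2^2(z_{t^*},\rho)\le\frac1M\mathcal W_2^2(u^{k^*},\pi)\le C\Big(\frac1{\eta K}+\operatorname{err}(\eta)\Big). \tag{5}
$$

The constant $C$ depends only on $d,m,G,L,R_0,\alpha,\tau,h,\ell_0$. In particular, it does not depend on $N$, $\eta$ or $K$.

Each local model takes about $\tau$ steps per sweep, so the number of steps per model in (5) is independent of the depth. The average of all models, which is the object studied in [1], behaves differently from the master.

*Corollary 1:* Let $y^k=\frac1M\big(z_{kM}+\sum_{i=0}^{N-1}x_{kM+i}\big)$. Under the assumptions of Theorem 1,

$$
\mathbb E\Big|y^{k^*}-\int x\rho(x)\,dx\Big|^2\le C\Big(\frac1{\eta K}+\operatorname{err}(\eta)+\frac1\ell\Big).
$$

As $\ell\to\infty$ with $h$ fixed, $\rho$ tends to the ground-state density of $H$. This determines which minima the master selects.

*Theorem 2:* In the setting of Theorem 1, suppose that $\nabla^2F$ is positive definite at every global minimizer. Let $\mathcal X^*$ be the set of global minimizers at which $\operatorname{tr}\big[(\nabla^2F)^{1/2}\big]$ is smallest. For every $\varepsilon>0$ there is $h_0>0$ with the following property. For each $h\in(0,h_0]$ there are $\eta_0,\ell_1,K_0>0$ such that

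$$
\Pr\big(\operatorname{dist}(z_{t^*},\mathcal X^*)>\varepsilon\big)\le\varepsilon
$$

whenever $\eta\le\eta_0$, $\ell\ge\ell_1$ and $K\ge K_0/\eta$.

This holds even if all models start at the same suboptimal local minimum. Finally, consider synchronous elastic averaging:

$$
x^i_{k+1}=x_k^i-\alpha'(x_k^i-\tilde z_k)-\eta\big(\nabla F(x^i_k)+\sigma\xi_k^i\big),\qquad \tilde z_{k+1}=\tilde z_k+\alpha'\sum_{i=1}^N(x_k^i-\tilde z_k). \tag{6}
$$

For $\alpha'>0$, its mixing weights are nonnegative exactly when $\alpha'\le1/N$.

*Theorem 3:* In the setting of Theorem 1, let $\tau=1$, $N\ge8$ and $\eta\le1/(8m)$. Suppose that the noise is Gaussian and that $\nabla V$ has compact support. Run (6) with the same $\eta,\sigma,N$ and any $\alpha'\in(0,1/N]$. Then

$$
\limsup_{k\to\infty}\mathbb E|\tilde z_k|^2\le C\big(\ell^{-1}+\sqrt\eta\big)^{1/2},
$$

where $C$ also depends on the support of $\nabla V$, but not on $\alpha'$.

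Thus, for small $\eta$ and large $\ell$, the synchronous master approaches the minimizer of the weight decay, wherever the minima of $F$ lie.

### D. COMPARISON TO SIMILAR WORKS

First, [1] and [3] certify approximate stationarity of an average. Under stronger assumptions on the loss and noise, Theorems 1 and 2 identify the law of the master and give global selection. Theorem 3 shows that two methods with error bounds of the same form can have different limits.

Second, [9]–[12] start from a coupling designed to represent a quantum system. EA-Pipe contains no such coupling between its local models. The ring arises from the order of the exchanges, and (5) applies to the unmodified discrete algorithm after finitely many steps. Since $\beta$ grows linearly in $N$, a rate that decays exponentially in $\beta$ would not give (5).

Third, the proofs use known techniques. Noisy sweeps of the form (3) are familiar from over-relaxed sampling [13]. Volume-independent logarithmic Sobolev inequalities for one-dimensional unbounded spin systems go back to Zegarlinski [14]. We derive the version needed here by localization [15], [16] and reflection coupling [17]. Steering one process toward another and paying through Girsanov's theorem follows the idea of asymptotic coupling [18]. The semiclassical step in Theorem 2 is the standard harmonic approximation [19].

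## IV. EXAMPLES

The following examples are consequences of the theorems. No training experiments were run.

### A. QUADRATIC LOSS

For $d=1$ and $V=0$, the law $\rho$ is a centered Gaussian with variance

$$
\frac h{2\sqrt m}\coth\frac{\ell\sqrt m}2 .
$$

When $\ell\sqrt m$ is small, this is approximately $\eta\sigma^2/(2m(N+1))$, the usual reduction by averaging. When $\ell\sqrt m$ is large, it saturates at $h/(2\sqrt m)$. Depth beyond the order $\sqrt{(1-\alpha)/(\alpha\tau\eta m)}$ therefore gives little further reduction.

### B. TWO MINIMA OF DIFFERENT SHAPES

Let $d=2$, and let a compactly supported $V$ create exactly two global minimizers, both away from the origin, with the Hessians in Table 1. At low temperature, the classical Gibbs law weights them by $(\det\nabla^2F)^{-1/2}$ and favors the second. EA-Pipe selects the first. The synchronous master of Theorem 3 selects neither.

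**TABLE 1.** Limiting weights of two global minimizers.

| Hessian | $\operatorname{tr}(\nabla^2F)^{1/2}$ | Classical Gibbs law | EA-Pipe (Theorem 2) |
|---|---|---|---|
| $\operatorname{diag}(4,4)$ | $4$ | $1/9$ | $1$ |
| $\operatorname{diag}(0.01,25)$ | $5.1$ | $8/9$ | $0$ |

### C. SYMMETRIC DOUBLE WELL

Let $d=1$, and let $F$ be even, with two nondegenerate global minimizers and a local maximum at $0$. In the limit of Theorem 2, the master is near a global minimizer. By Corollary 1, the average of all models tends to $0$. The average is then nearly stationary because it sits on top of the barrier.

## V. CONCLUSION AND FUTURE WORK

The round-robin order of EA-Pipe turns the history of the master into a ring. Under Assumptions 1–3 and the scaling (2), this ring approximately samples a quantum Gibbs state, uniformly in the pipeline depth.

The results have three main limitations. The noise must be additive and isotropic, and its variance must grow as the learning rate decreases. The constant obtained in (5) is exponential in $d$ and doubly exponential in $1/h$, so it is not a practical running-time estimate. Theorem 3 compares the methods at equal $\eta,\sigma,N$ and does not exclude good synchronous behavior after retuning. State-dependent noise, momentum and the sharp dependence on $h$ are left to future work.

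## APPENDIX A
## PROOF OF THEOREM 1

Throughout, $c,C>0$ depend only on the parameters listed in Theorem 1. We have $\delta\le C$, $\delta\asymp\sqrt\eta$, $T=h/\delta$ and $\tau\eta^2\sigma^2=2T\gamma=2Dh\delta$. Also,

$$
\langle v,Bv\rangle=\|v\|^2,\qquad \|B^{-1}\|_{\rm op}\le1,\qquad \|B\|_{\rm op}\le1+D=1/\alpha. \tag{7}
$$

The eigenvalues of $S$ are $4\delta^{-2}\sin^2(\pi j/M)\ge16j^2/\ell^2$, for $-M/2<j\le M/2$. Hence $\operatorname{tr}(S+I)^{-1}\le1+\ell\le CM\delta$, and

$$
T\operatorname{tr}(S+m'I)^{-1}\le CM\qquad\text{for }m'\ge\min(m,1). \tag{8}
$$

Write $\mathrm{KL}$ for relative entropy and $\mathrm{FI}(\nu\|\mu)=\int\|\nabla\log\frac{d\nu}{d\mu}\|^2d\nu$. We use the following published facts.

**(F1)** (Bakry–Émery and Otto–Villani; see [20].) If the negative log-density of $\mu'$ has Hessian at least $I/a$, then $\mathrm{KL}(\nu\|\mu')\le\frac a2\mathrm{FI}(\nu\|\mu')$ for all $\nu$. Whenever this last inequality holds for all $\nu$, so does $\mathcal W_2^2(\nu,\mu')\le2a\,\mathrm{KL}(\nu\|\mu')$.

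**(F2)** (Föllmer; see [21].) If $W$ is a Brownian motion and $v$ is an adapted drift, the law of $W+\int v\,ds$ has relative entropy at most $\frac12\mathbb E\int\|v\|^2ds$ with respect to Wiener measure.

**(F3)** (Wu [22].) Let $X$ be a stationary, possibly non-reversible diffusion with invariant law $\mu$ and symmetrized Dirichlet form $\mathcal D$. For bounded $\phi$,
$$
\log\mathbb E\,e^{\int_0^s\phi(X_{s'})ds'}\le s\sup\Big\{\int\phi\psi^2d\mu-\mathcal D(\psi):\int\psi^2d\mu=1\Big\}.
$$

Let $f^k_j=\tau^{-1}\sum_r\nabla F(x_{kM+j,r})$. We first verify three conditions.

1. There is $c_*\le C$ such that $\mathrm{KL}(\nu\|\mu)\le\frac{c_*T}2\mathrm{FI}(\nu\|\mu)$ for all $\nu$.
2. $\mathcal W_2^2(\pi,\mu)\le CM\delta$.
3. $\sum_{k<2K}\mathbb E\big(\|u^{k+1}-u^k\|^2+\|f^k-\nabla\Phi(u^k)\|^2\big)\le CKM\delta$.

### A. PROOF OF CONDITION 1

*Lemma 2:* Let $m'\in[m,m+L]$, let each $V_j$ be a translate of $V$, and let
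$$
\mu'\propto\exp\Big(-\frac1T\Big[\tfrac12\langle u,(S+m'I)u\rangle+\sum_jV_j(u_j)\Big]\Big).
$$
Then $\mathbb E_{\mu'}|u_0|^2\le C$ and $\operatorname{Cov}(\mu')\preceq\chi TI$, with a constant $\chi\le C$.

*Proof:* **Second moment.** Let $Q=S+m'I$. The entries of $Q^{-1}$ are nonnegative, its row sums are $1/m'$, and its diagonal is constant. Integration by parts against the vector field $\big((Q^{-1})_{j0}u_0\big)_j$ gives
$$
\mathbb E|u_0|^2\le Td\,(Q^{-1})_{00}+(G/m)\,\mathbb E|u_0|.
$$
By (8), $\mathbb E|u_0|^2\le C$.

**Markov structure.** Cut the ring at bead $0$, and regard $u_0$ and $u_M$ as separate fixed endpoints. Put $\kappa=T\delta^2=h\delta$. Integrate out $u_{M-1},u_{M-2},\dots$ in turn, completing the square each time. The conditional density of $u_j$ given the preceding beads is then proportional to

$$
\exp\Big(-\frac{|u_j-\lambda_ju_{j-1}-o_j|^2}{2\lambda_j\kappa}-\varphi_j(u_j)\Big). \tag{9}
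$$

Here $\lambda_M=0$, $\lambda_j=(2+m'\delta^2-\lambda_{j+1})^{-1}$ and $o_j=\lambda_j\cdots\lambda_{M-1}u_M$. The potentials are $\varphi_{M-1}=V_{M-1}/T$ and, for $j<M-1$,
$$
\varphi_j(x)=\frac{V_j(x)}T-\log\mathbb E\,e^{-\varphi_{j+1}(\lambda_{j+1}x+o_{j+1}+\sqrt{\lambda_{j+1}\kappa}\,Z)},\qquad Z\sim\mathcal N(0,I).
$$

Let $\bar\lambda=(1+\sqrt m\,\delta)^{-1}$. Since $2+m\delta^2-\bar\lambda\ge1/\bar\lambda$, induction gives $c\le\lambda_j\le\bar\lambda$ for $1\le j<M$. Moreover, $\operatorname{Lip}\varphi_j\le G/T+\bar\lambda\operatorname{Lip}\varphi_{j+1}$. Therefore, for a constant $\Lambda>0$,
$$
\operatorname{Lip}\varphi_j\le\frac G{T(1-\bar\lambda)}=\frac{G(1+\sqrt m\,\delta)}{h\sqrt m}\le\Lambda.
$$
For $\Xi_j=u_j-\lambda_ju_{j-1}-o_j$, integration by parts in (9) gives, conditionally, $\mathbb E|\Xi_j|^2\le\kappa(d+\Lambda\,\mathbb E|\Xi_j|)$. Hence

$$
\mathbb E\big[|\Xi_j|^2\mid u_0,\dots,u_{j-1}\big]\le C\delta. \tag{10}
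$$

**Contraction.** Define $\varsigma_j=(1-\lambda_j^2)/(2\lambda_j\kappa)$, and define $s_j$ by $e^{-\varsigma_js_j}=\lambda_j$. Then $\varsigma_j\ge\varsigma:=\sqrt m/(2h)$ and $s_j\ge\lambda_j\kappa\ge c\delta$.

The law (9) is that of $X_{s_j}+o_j$, where $dX=-\varsigma_jX\,ds+dW$, $X_0=u_{j-1}$, and paths are reweighted by $e^{-\varphi_j(X_{s_j}+o_j)}$. By Doob's transform, the reweighting adds the drift
$$
\nabla_x\log\mathbb E\big[e^{-\varphi_j(X_{s_j}+o_j)}\mid X_s=x\big].
$$
Its norm is at most $\Lambda$, because the unweighted flow is $1$-Lipschitz in its starting point.

Couple two copies of the reweighted process by reflection until they meet, and identically afterward. Before they meet, their distance satisfies $dr\le(2\Lambda-\varsigma r)ds+2\,dW'$, where $W'$ is a scalar Brownian motion. Let
$$
f(r)=\epsilon_0r+1-e^{-2\Lambda r},\qquad \epsilon_0=2\Lambda e^{-8\Lambda^2/\varsigma}.
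$$
Then $\epsilon_0r\le f(r)\le(\epsilon_0+2\Lambda)r$. Treating $r\le4\Lambda/\varsigma$ and $r>4\Lambda/\varsigma$ separately gives
$$
2f''+(2\Lambda-\varsigma r)f'\le2\Lambda\epsilon_0-4\Lambda^2e^{-2\Lambda r}-\varsigma\epsilon_0r\le-\tfrac12\varsigma\epsilon_0r\le-cf.
$$
By Itô's formula, each transition contracts $\mathbb Ef(r)$ by the factor $e^{-c\delta}$. Thus, for $0\le i\le j<M$ and fixed $u_M$, the map $u_i\mapsto\mathbb E[u_j\mid u_i,u_M]$ is $Ce^{-c\delta(j-i)}$-Lipschitz. Reversing the chain shows that $u_M\mapsto\mathbb E[u_j\mid u_0,u_M]$ is $Ce^{-c\delta(M-j)}$-Lipschitz.

**Variance.** Restore $u_M=u_0$, and expand $\langle\theta,u\rangle$ as a martingale by revealing $u_0,u_1,\dots$ in order. By Cauchy–Schwarz, its conditional mean given $u_0$ has squared Lipschitz constant at most $C\|\theta\|^2/\delta$. We bound the first increment using $\mathbb E|u_0|^2\le C$, and the others using (10):
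$$
\operatorname{Var}\langle\theta,u\rangle\le\frac{C\|\theta\|^2}\delta+C\delta\sum_{i\ge1}\Big(\sum_{j\ge i}e^{-c\delta(j-i)}|\theta_j|\Big)^2\le\frac{C\|\theta\|^2}{\delta}.
$$
The last step is Young's convolution inequality. Since $1/\delta=T/h$, the lemma follows. □

We now apply the localization argument of [15]. It suffices to consider $\nu$ whose density with respect to $\mu$ is smooth, bounded and bounded away from zero. Let $X\sim\nu$, and observe $O_s=sX+W_s$. Let $\nu_s$ and $\mu_s$ be the normalized tilts of $\nu$ and $\mu$ by $e^{\langle O_s,u\rangle-s\|u\|^2/2}$. Put $J(s)=\mathbb E\,\mathrm{KL}(\nu_s\|\mu_s)$.

Under either prior, the drift of $O$ in its own filtration is the posterior mean. The entropy chain rule and Girsanov's theorem give
$$
J(0)-J(s)=\frac12\int_0^s\mathbb E\|\operatorname{mean}\nu_{s'}-\operatorname{mean}\mu_{s'}\|^2ds'.
$$
For $s\le L/T$, every linear tilt of $\mu_s$ is a translate of a measure in Lemma 2. The centered log-moment generating function of $\mu_s$ is therefore at most $\chi T\|\theta\|^2/2$. The variational formula for entropy yields
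$$
\tfrac12\|\operatorname{mean}\nu_s-\operatorname{mean}\mu_s\|^2\le\chi T\,\mathrm{KL}(\nu_s\|\mu_s).
$$
Hence $J'\ge-\chi TJ$ almost everywhere, and $J(0)\le e^{\chi L}J(L/T)$.

At $s=L/T$, the negative log-density of $\mu_s$ has Hessian at least $(m/T)I$. Also, $d\nu_s/d\mu_s$ is proportional to $d\nu/d\mu$, and $\mathbb E\nu_s=\nu$. By (F1), $J(L/T)\le\frac T{2m}\mathrm{FI}(\nu\|\mu)$. Condition 1 follows with $c_*=e^{\chi L}/m$. □

### B. PROOF OF CONDITION 2

Consider the centered Gaussian loop on $\mathbb R/\ell\mathbb Z$ with covariance $\mathsf k(s-s')I$, where
$$
\mathsf k(s)=\frac{h\cosh(\sqrt m(\ell/2-s))}{2\sqrt m\,\sinh(\sqrt m\,\ell/2)},\qquad0\le s\le\ell.
$$
Reweight its law by $\exp(-h^{-1}\int V(X_s)ds)$. By the Feynman–Kac formula [8], the reweighted loop satisfies $(X_{j\delta})_j\sim\pi$.

We have $|\mathsf k'|\le h/2$ and $\int_0^\ell|\mathsf k'|\le h/\sqrt m$. For $0\le s\le\delta$, Gaussian integration by parts gives
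$$
\begin{aligned}
\mathbb E|X_s-X_0|^2&\le2d\big(\mathsf k(0)-\mathsf k(s)\big)+\frac Gh\,\mathbb E|X_s-X_0|\int|\mathsf k(s'-s)-\mathsf k(s')|\,ds'\\
&\le dhs+\frac{Gs}{\sqrt m}\,\mathbb E|X_s-X_0|.
\end{aligned}
$$
Thus $\mathbb E|X_s-X_0|^2\le C\delta$.

Let $\Theta_j$ be the piecewise linear hat function at the grid point $j\delta$, so that $\int\Theta_j=\delta$. The Feynman–Kac formula also gives
$$
\pi(u)\propto e^{-\langle u,Su\rangle/(2T)}\;\mathbb E\exp\Big(-\frac1h\int F\Big(\sum_j\Theta_j(s)u_j+\mathsf b_s\Big)ds\Big).
$$
Here $\mathsf b$ consists of independent Brownian bridges of variance parameter $h$ between the grid points. Differentiating and using $\delta/h=1/T$, we obtain
$$
\nabla_{u_j}\log\frac{d\pi}{d\mu}=\frac1h\,\mathbb E\Big[\int\Theta_j(s)\big(\nabla F(X_{j\delta})-\nabla F(X_s)\big)ds\ \Big|\ (X_{i\delta})_i=u\Big].
$$
Jensen's inequality and rotation invariance of the loop give $\mathrm{FI}(\pi\|\mu)\le CM\delta/T^2$. By Condition 1 and (F1), $\mathcal W_2^2(\pi,\mu)\le c_*^2T^2\,\mathrm{FI}(\pi\|\mu)\le CM\delta$. □

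### C. PROOF OF CONDITION 3

Let $Q_t=|z_t|^2+\sum_{i=0}^{N-1}|x_{t+i}|^2$. The elastic part of exchange $t$ decreases this sum by $2\alpha(1-\alpha)|x_t-z_t|^2$. For the gradient steps, we use
$$
2\langle x,\nabla F(x)\rangle\ge\frac{|\nabla F(x)|^2-G^2}m .
$$
The first gradient is evaluated before the exchange, which produces the cross term
$$
2\eta\alpha\langle x_t-z_t,\nabla F(x_t)\rangle\le\alpha(1-\alpha)|x_t-z_t|^2+\frac{\alpha\eta^2}{1-\alpha}|\nabla F(x_t)|^2.
$$
The bound on $\eta$ implies $\eta/m-\eta^2/(1-\alpha)\ge\eta^2$. Expanding the squares in the $\tau$ steps therefore gives
$$
\mathbb E(Q_{t+1}-Q_t)\le-\alpha(1-\alpha)\mathbb E|x_t-z_t|^2-\eta^2\sum_r\mathbb E|\nabla F(x_{t,r})|^2+\tau\Big(\frac{\eta G^2}m+\eta^2\sigma^2d\Big).
$$
The last term is at most $C\delta$. Put $a_t=|x_t-z_t|^2+\eta^2\sum_r|g_{t,r}|^2$. Summing over $t$, and using $Q_0\le MR_0^2$ and $1\le K\eta\le CK\delta$, we get

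$$
\sum_{t<3KM}\mathbb Ea_t\le CKM\delta. \tag{11}
$$

By (1), $|x_{t,r}-z_t|^2\le Ca_t$ and
$$
z_{t+M}-z_t=(1-\alpha)\big[(x_t-z_t)-(x_{t+N}-z_{t+N})\big]-\eta\sum_rg_{t,r}.
$$
Hence $|z_{t+M}-z_t|^2\le C(a_t+a_{t+N})$. Condition 3 follows from (11) and the Lipschitz continuity of $\nabla F$. □

### D. PROOF OF THEOREM 1

We construct a continuous process that stays close to the iterates and whose time-averaged law is close to $\mu$. Let $n\le K$ attain the minimum in $\operatorname{err}(\eta)$, and put
$$
\Upsilon=\frac1{\eta K}+n^2\delta+\omega_{n\tau}.
$$

**Blocks.** Group the sweeps into $P=\lceil K/n\rceil$ blocks of $n$ sweeps, so that $nP\le2K$. Let $\Gamma=n\gamma$ and $v^b=u^{nb}$. Summing (4) over block $b$ gives

$$
B(v^{b+1}-v^b)=-\Gamma(S\bar u^b+\bar f^b)+Z^b. \tag{12}
$$

Here $\bar u^b$ and $\bar f^b$ are the block averages of $(u^k+u^{k+1})/2$ and $f^k$. Each $Z^b_j$ is $-\eta\sigma$ times a sum of $n\tau$ noise vectors, and has covariance $2T\Gamma I$.

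Let $A_b$ be $n$ times the sum over block $b$ of $\|u^{k+1}-u^k\|^2+\|f^k-\nabla\Phi(u^k)\|^2$. For $nb\le k\le n(b+1)$, Cauchy–Schwarz and Condition 3 give

$$
\|u^k-v^b\|^2+\|\bar u^b-v^b\|^2+\|\bar f^b-\nabla\Phi(v^b)\|^2\le CA_b,\qquad\frac1P\sum_{b<P}\mathbb EA_b\le CMn^2\delta. \tag{13}
$$

Independently for each pair $(b,j)$, couple its noise vectors with a Brownian path on $[b\Gamma,(b+1)\Gamma]$, using an optimal coupling of the sum and the total increment. This gives a standard Brownian motion $W$ in $(\mathbb R^d)^M$ for which
$$
\zeta^b=Z^b-\sqrt{2T}\,(W_{(b+1)\Gamma}-W_{b\Gamma})
$$
has independent centered beads with $\mathbb E|\zeta_j^b|^2=2T\Gamma\omega_{n\tau}$.

Draw $Y_0\sim\mu$ independently. For $s\in[b\Gamma,(b+1)\Gamma)$, let

$$
B\,dY_s=-\big[SY_s+\nabla\Phi(v^b)+Y_s-v^b\big]ds+\sqrt{2T}\,dW_s. \tag{14}
$$

Use the filtration generated by $Y_0$, the path of $W$ so far, and the noise of completed blocks. Then $W$ remains a Brownian motion. Since $z_{t+M}$ depends only on the noise of exchanges up to $t$, the vector $v^b$ depends only on blocks before $b$. Thus $Y$ is adapted.

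**Tracking.** On block $b$, put $\theta=s/\Gamma-b$ and
$$
\hat v_s=v^b+\theta(v^{b+1}-v^b)+B^{-1}\big[\zeta^b+\sqrt{2T}(W_s-W_{b\Gamma})-\theta Z^b\big].
$$
This interpolation starts at $v^b+B^{-1}\zeta^b$ and ends at $v^{b+1}$. It is not adapted, and we use it only pathwise. Since $T\Gamma=nDh\delta$ and $\omega_{n\tau}\le2d$,

$$
\mathbb E\|\hat v_s-v^b\|^2\le C(\mathbb EA_b+Mn\delta). \tag{15}
$$

Let $e_s=Y_s-\hat v_s$, $p_s=Be_s$ and $R=S+I$. Inside a block the Brownian terms cancel, and (12) and (14) give
$$
\dot p_s=-R(Y_s-\bar u^b)+q^b,\qquad q^b=v^b-\bar u^b+\bar f^b-\nabla\Phi(v^b).
$$
Using (7), we obtain

$$
\begin{aligned}
\frac d{ds}\langle p_s,R^{-1}p_s\rangle&=-2\|e_s\|^2-2\big\langle Be_s,\ \hat v_s-\bar u^b-R^{-1}q^b\big\rangle\\
&\le-\|e_s\|^2+\alpha^{-2}\|\hat v_s-\bar u^b-R^{-1}q^b\|^2.
\end{aligned} \tag{16}
$$

At the start of block $b$, the vector $p$ jumps from $B(Y_{b\Gamma}-v^b)$ by $-\zeta^b$. This jump is centered and independent of the past. By (8), it raises $\mathbb E\langle p,R^{-1}p\rangle$ by
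$$
2T\Gamma\omega_{n\tau}\operatorname{tr}R^{-1}\le CM\Gamma\omega_{n\tau}.
$$
Before the first jump, $\mathbb E\langle p,R^{-1}p\rangle\le CM$. Indeed, $\mathbb E\|Y_0\|^2\le CM$ by Lemma 2 and rotation invariance, and each bead of $u^0$ is a convex combination of initial models.

Integrate (16) over all blocks, and use $\|R^{-1}\|_{\rm op}\le1$, (13) and (15). With $\mathcal T=K\gamma$, this gives $\int_0^{\mathcal T}\mathbb E\|e_s\|^2ds\le C\mathcal TM\Upsilon$. Another application of (13) and (15) yields

$$
\frac1{\mathcal T}\int_0^{\mathcal T}\mathbb E\Big(\|Y_s-v^{\lfloor s/\Gamma\rfloor}\|^2+\|Y_s-u^{\lfloor s/\gamma\rfloor}\|^2\Big)ds\le CM\Upsilon. \tag{17}
$$

**Equilibrium.** Consider the diffusion
$$
B\,dX_s=-\nabla\mathcal E(X_s)\,ds+\sqrt{2T}\,dW_s,\qquad X_0\sim\mu.
$$
Since $B+B^\top=2I$, the matrix $B^{-1}B^{-\top}$ is the symmetric part of $B^{-1}$. The generator is therefore
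$$
\psi\mapsto Te^{\mathcal E/T}\,\nabla\cdot\big(e^{-\mathcal E/T}B^{-\top}\nabla\psi\big).
$$
Hence $\mu$ is invariant, and $\mathcal D(\psi)=T\int\|B^{-\top}\nabla\psi\|^2d\mu$. Put $c_1=\alpha^2/(2c_*)$. By (7) and Condition 1, $\mathcal D(\psi)\ge c_1\mathrm{KL}(\psi^2\mu\|\mu)$ whenever $\int\psi^2d\mu=1$. Thus (F3) gives, for bounded $\phi$,

$$
\log\mathbb E\exp\Big(c_1\int_0^{\mathcal T}\phi(X_s)ds\Big)\le c_1\mathcal T\log\int e^\phi d\mu. \tag{18}
$$

Equation (14) is the equation for $X$ with the additional adapted force $\nabla\Phi(Y_s)-\nabla\Phi(v^b)-(Y_s-v^b)$. Its norm is at most $C\|Y_s-v^b\|$. By (F2), data processing and (17), the path law of $Y$ on $[0,\mathcal T]$ has relative entropy at most $C\mathcal TM\Upsilon/T$ with respect to that of $X$.

Let $\bar\nu=\mathcal T^{-1}\int_0^{\mathcal T}\operatorname{Law}(Y_s)\,ds$. The variational formula for entropy and (18) give
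$$
\int\phi\,d\bar\nu-\log\int e^\phi d\mu\le CM\Upsilon/T.
$$
Taking the supremum over $\phi$ bounds $\mathrm{KL}(\bar\nu\|\mu)$ by the same quantity. Condition 1 and (F1) then give $\mathcal W_2^2(\bar\nu,\mu)\le CM\Upsilon$.

By (17), $\mathcal W_2^2(u^{k^*},\bar\nu)\le CM\Upsilon$. Condition 2 and the triangle inequality now prove the second inequality in (5). The first follows by choosing a uniformly random bead in an optimal coupling. □

### E. PROOF OF COROLLARY 1

By (1),
$$
y^k-\frac1M\sum_ju^k_j=\frac{1-\alpha}M\sum_{i=0}^{N-1}(x_{kM+i}-z_{kM+i}).
$$
By (11), the mean square of this difference at $k=k^*$ is at most $C\delta$. Under $\mu$, the bead average has total variance at most $d\chi T/M=d\chi h/\ell$, by Lemma 2. The bead average is an $M^{-1/2}$-Lipschitz function of $u$, and its mean under $\pi$ is $\int x\rho(x)\,dx$. Condition 2 and (5) complete the proof. □

## APPENDIX B
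## PROOF OF THEOREM 2

Normalize $\min F=0$. By coercivity and nondegeneracy, there are finitely many global minimizers $x^{(1)},\dots,x^{(p)}$. Put
$$
A_i=\nabla^2F(x^{(i)}),\qquad e_i=\tfrac12\operatorname{tr}A_i^{1/2},\qquad e_*=\min_ie_i.
$$
Since $F$ grows quadratically, $e^{-\beta H}$ is trace class and the lowest eigenvalue $E_0$ of $H$ is simple [8]. Let $\psi_0$ be its normalized eigenfunction.

The oscillator $-\frac{h^2}2\Delta+\frac12x^\top A_ix$ has lowest eigenvalue $he_i$. Use its Gaussian ground state as a trial function at a minimizer with $e_i=e_*$. The second-order Taylor remainder of $F$ is $o(|x-x^{(i)}|^2)$ locally and $O(|x-x^{(i)}|^2)$ globally. Hence $E_0\le he_*+o(h)$.

Fix $\theta\in(0,1)$. Choose disjoint balls around the minimizers, of radius at most $\varepsilon/2$, on which
$$
F(x)\ge\tfrac12(1-\theta)^2(x-x^{(i)})^\top A_i(x-x^{(i)}).
$$
Choose smooth functions with $\sum_{i=0}^p\chi_i^2=1$, where for $i\ge1$ the function $\chi_i$ is supported in the $i$th ball and equals $1$ near its center. Then $F\ge c_\theta>0$ on the support of $\chi_0$. With $w_i=\int\chi_i^2\psi_0^2$, integration by parts gives
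$$
\begin{aligned}
E_0&=\sum_i\langle\chi_i\psi_0,H\chi_i\psi_0\rangle-\frac{h^2}2\int\sum_i|\nabla\chi_i|^2\psi_0^2\\
&\ge c_\theta w_0+(1-\theta)h\sum_{i\ge1}e_iw_i-C_\theta h^2.
\end{aligned}
$$
As $h\to0$, it follows that $w_0\to0$ and
$$
\limsup_{h\to0}\sum_{i\ge1}(e_i-e_*)w_i\le\frac{\theta e_*}{1-\theta}.
$$
The mass of $\psi_0^2$ farther than $\varepsilon/2$ from $\mathcal X^*$ is at most $w_0+\sum_{e_i>e_*}w_i$. Since $\theta$ is arbitrary, this mass tends to zero. Choose $h_0$ so that it is at most $\varepsilon/3$ for all $h\le h_0$.

Fix such an $h$. The eigenfunction expansion $\rho=\sum_ae^{-\beta E_a}\psi_a^2/\sum_ae^{-\beta E_a}$ shows that $\rho\to\psi_0^2$ in total variation as $\ell=\beta h\to\infty$. Choose $\ell_1\ge1$ so that this distance is at most $\varepsilon/3$ for $\ell\ge\ell_1$.

Finally, apply Theorem 1 with $\ell_0=1$, and choose $\eta_0$ and $K_0\ge1$ so that the right side of (5) is at most $\varepsilon^3/12$. In an optimal coupling, Markov's inequality shows that $z_{t^*}$ is farther than $\varepsilon/2$ from a sample of $\rho$ with probability at most $\varepsilon/3$. Adding the three errors proves the theorem. □

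## APPENDIX C
## PROOF OF THEOREM 3

Put $\vartheta=(\ell^{-1}+\sqrt\eta)^{1/2}$. View (6) as a linear recursion forced by $-\eta\nabla V(x_k^i)$ and by the noise. Its matrix $\mathsf P$ is nonnegative, has row sums at most $1$, and satisfies $\mathsf P_{ii}=1-\alpha'-\eta m$ for each local model $i$.

Let $n=\lfloor\frac14\min\{N,1/(\eta m)\}\rfloor$. For $s<n$, we have $(\mathsf P^s)_{ii}\ge(1-\alpha'-\eta m)^s\ge\frac12$. For $k\ge n$, conditionally on the state at time $k-n$, the vector $x_k^i$ is therefore a sum of three terms:

- a constant;
- a vector of norm at most $n\eta G\le G/(4m)$;
- an isotropic Gaussian vector whose coordinates have variance at least $n\eta^2\sigma^2/4\ge c\min\{\ell,\eta^{-1/2}\}$.

For $x_k^i$ to lie in the support of $\nabla V$, the first coordinate of the Gaussian vector must lie in a prescribed interval of bounded length. This has probability at most $C\vartheta$. Consequently, $\phi_k=\frac1N\sum_i\nabla V(x_k^i)$ satisfies $\mathbb E|\phi_k|^2\le C\vartheta$ for $k\ge n$.

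Let $\bar x_k$ and $\bar\xi_k$ be the averages over the local models. Then
$$
\begin{pmatrix}\bar x_{k+1}\\\tilde z_{k+1}\end{pmatrix}=\mathsf A\begin{pmatrix}\bar x_k\\\tilde z_k\end{pmatrix}-\eta\begin{pmatrix}\phi_k+\sigma\bar\xi_k\\0\end{pmatrix},\qquad\mathsf A=\begin{pmatrix}1-\alpha'-\eta m&\alpha'\\N\alpha'&1-N\alpha'\end{pmatrix}.
$$
The matrix $\mathsf A$ is nonnegative and irreducible, with row sums $1-\eta m$ and $1$, so $\mathsf A^s\to0$. Since $(I-\mathsf A)(1,1)^\top=(\eta m,0)^\top$, the numbers $w_s=(\mathsf A^s)_{21}\in[0,1]$ sum to $1/(\eta m)$.

The contributions of the initial state and of $\phi_0,\dots,\phi_{n-1}$ to $\tilde z_k$ vanish as $k\to\infty$. By Minkowski's inequality, the remaining $\phi_k$ contribute at most $C\vartheta/m^2$ in mean square. The noise contributes at most
$$
\frac{d\eta^2\sigma^2}N\sum_sw_s^2\le\frac{2dT}{mN}\le\frac C\ell\le C\vartheta.
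$$
The theorem follows from the triangle inequality in $L^2$. □
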